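# Consistency Thresholds and Variance Curves of Linear Model Estimators under Infill Asymptotics with Analytic Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spatial data are collected in a fixed window, where the generalized least squares estimator of a trend is expected to gain precision as the correlation weakens. We determine how precision can depend on the inverse range $\lambda$ in every fixed dimension $d\ge2$. The trend is a polynomial and measurement error is allowed. The error field is Gaussian and isotropic, with a continuous, positive, radially nonincreasing spectral density that decays faster than every exponential. The variance of each coefficient, multiplied by $\lambda^d$, is nondecreasing, and we prove that this is the only restriction on its shape. On a compact interval of $\lambda$, every positive continuous curve satisfying it is approximated, up to a constant factor, by densely sampling a hypersurface inside an arbitrarily small ball. For the Gaussian covariance function, consistency itself can have a threshold. On an explicit convex curve in the plane, all coefficients are estimated consistently if $\lambda\le1$, and none can be if $\lambda>1$. On a second curve, the limiting variance of the estimated mean jumps from zero to nearly the full variance of the field. For this covariance we find all sets of $\lambda$ on which consistency can hold.

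## 1. INTRODUCTION

Functional and spatial data are usually observed in a bounded window, so a larger sample is a denser sample. The corresponding theory is called infill asymptotics (IA) (Cressie 1993) or fixed-domain asymptotics (Stein 1999). Under IA, estimators of a mean or trend are often inconsistent (Morris and Ebey 1984; Lahiri 1996). Natoli et al. (2024) made this explicit for a line observed on $[0,1]$ with Ornstein-Uhlenbeck correlation $e^{-\lambda|s-t|}$, and they emphasized the role of $\lambda$. In their intercept only model the limiting variance is $2/(2+\lambda)$. Their limiting slope variances have a single maximum and then decline to zero. Inconsistency holds for every $\lambda$, and consistency is approached only as the correlation disappears.

It is natural to ask how much of this pattern holds for other windows and covariances. For the Gaussian covariance function and some related analytic ones, the reproducing kernel Hilbert space on a window with interior points contains no nonzero polynomial (Steinwart, Hush, and Scovel 2006; Minh 2010; Dette and Zhigljavsky 2021). On such windows trends are estimated consistently for every $\lambda$, so again $\lambda$ does not decide consistency.

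For a finite design, the reciprocal variance of the estimated mean is the effective sample size of Vallejos and Osorio (2014). Under the exponential covariance it is also the magnitude of the design in the sense of Leinster (2013). Meckes (2015) bounded the growth of magnitude with scale and asked whether it must be nondecreasing. Pendyala (2026) gave a counterexample among metric spaces of negative type. The work closest to ours is that of Gomi and Tsuji (2026). In statistical terms, they found four sites in the plane for which, under the Gaussian covariance, the variance of the estimated mean increases with $\lambda$ near $\lambda=0$.

This paper describes all shapes that the dependence on $\lambda$ can take, for a class of analytic covariances in any fixed dimension $d\ge2$. Section 2 gives the model and three lemmas. Section 3 treats the Gaussian covariance. It exhibits windows on which estimation is consistent under strong correlation and inconsistent under weak correlation, and it classifies the possible sets of $\lambda$. Section 4 characterizes the possible variance curves, up to a constant factor and arbitrarily small error, for the whole class. Section 5 draws finite sample consequences for smooth Matérn covariances, and Section 6 discusses the findings and their limits.

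## 2. BACKGROUND

We use the following form of IA, which allows the window to be a curve or a surface.

Definition – *A domain is a nonempty compact set $D\subset\mathbb R^d$ without isolated points. A design is a finite set of sites. Designs $A_n\subset D$ form an infill sequence if $\max_{x\in D}\operatorname{dist}(x,A_n)\to0$.*

At each site of a design we observe

$$Y(x)=p_\beta(x)+Z(\lambda x)+e(x),\qquad p_\beta(x)=\sum_{\alpha}\beta_\alpha x^\alpha. \tag{1}$$

The sum runs over any fixed finite list of distinct monomials. This includes the intercept only, slope only, and intercept and slope models. The field $Z$ is stationary and Gaussian with mean zero, variance one, and correlation function $K$. The measurement errors $e(x)$ are $N(0,\tau^2)$, independent of each other and of $Z$, and $\tau\ge0$ is fixed. Larger $\lambda>0$ means a shorter correlation range.

Let $X$ be the design matrix and $\Sigma$ the covariance matrix of the observations on $A_n$. When $X$ has full column rank, the generalized least squares estimator satisfies

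$$\hat\beta=M_n^{-1}X'\Sigma^{-1}Y,\qquad Var(\hat\beta)=M_n^{-1},\qquad M_n=X'\Sigma^{-1}X.$$

In Sections 2–4 we assume the following.

**Assumption A:** *$K(x)=\int_{\mathbb R^d} e^{i\xi\cdot x}S(|\xi|)\,d\xi$, where $S$ is continuous, positive and nonincreasing on $[0,\infty)$, and $e^{cu}S(u)\to0$ as $u\to\infty$ for every $c$.*

The main example is the Gaussian covariance $K(x)=e^{-|x|^2/2}$. Put $\psi(u)=\log\{S(0)/S(u)\}$ and $\gamma=\{(2\pi)^dS(0)\}^{-1}$. Then $\psi$ is continuous and nondecreasing, $\psi(0)=0$, and $\psi(u)/u\to\infty$. With the unitary Fourier transform, the reproducing kernel Hilbert space $H_\lambda$ of $Z(\lambda\,\cdot)$ consists of the real continuous functions $f\in L^2$ for which

$$\|f\|_\lambda^2=\gamma\lambda^d\int|\hat f(\xi)|^2e^{\psi(|\xi|/\lambda)}\,d\xi \tag{2}$$

is finite. These spaces increase with $\lambda$. By the Cauchy-Schwarz inequality, $e^{c|\xi|}\hat f$ is integrable for every $c$. Hence each $f\in H_\lambda$ extends to an entire function on $\mathbb C^d$ and tends to zero at infinity in $\mathbb R^d$.

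For a polynomial $p$, define

$$J_D(p,\lambda)=\min\{\|f\|_\lambda^2: f\in H_\lambda,\ f=p\text{ on }D\},$$

with the value $\infty$ if there is no such $f$. Lemma 1 is a version of the classical criterion for estimating a mean (Parzen 1961; Stein 1999).

**Lemma 1:** *Fix $\lambda$ and an infill sequence in a domain $D$.*

*(a) For every vector $c$, we have $c'M_nc\le J_D(p_c,\lambda)$ and $c'M_nc\to J_D(p_c,\lambda)$.*

*(b) If $J_D(p_c,\lambda)=\infty$ for every $c\ne0$, then $Var(\hat\beta)\to0$.*

*(c) If $J_D(p_c,\lambda)<\infty$ and $v'c\ne0$, then $v'\beta$ has no consistent estimator.*

**Proof:** We use the standard identity

$$c'M_nc=\min_{f\in H_\lambda}\Big\{\|f\|_\lambda^2+\tau^{-2}\sum_{x\in A_n}\big(p_c(x)-f(x)\big)^2\Big\},$$

where for $\tau=0$ the second term is replaced by the constraint $f=p_c$ on $A_n$. It gives the inequality in (a).

Suppose that $c_n\to c$ and $c_n'M_nc_n\le B$ along a subsequence. The minimizers $f_n$ are bounded in $H_\lambda$, hence equicontinuous. A further subsequence converges weakly, and uniformly on $D$, to some $f$ with $\|f\|_\lambda^2\le B$. If $f(x)\ne p_c(x)$ at a point $x\in D$, then $|p_{c_n}-f_n|$ is eventually bounded below on a fixed neighborhood of $x$ in $D$. The number of sites in that neighborhood tends to infinity because $x$ is not isolated, and this contradicts the bound $B$. Thus $J_D(p_c,\lambda)\le B$.

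Taking $c_n=c$ proves (a). Taking $c_n$ to be a unit eigenvector for the smallest eigenvalue of $M_n$ proves (b). In case (c), the Cameron-Martin theorem shows that the laws of all the observations under $\beta$ and $\beta+c$ are equivalent. A sequence of estimators cannot have different constant limits in probability under equivalent laws. Q.E.D.

We call

$$\mathcal C(D)=\{\lambda>0: J_D(p_c,\lambda)=\infty\text{ for all }c\neq0\}$$

the *consistency set* of $D$. By Lemma 1, it is exactly the set on which $\hat\beta$ is consistent, whatever the infill sequence and the value of $\tau$.

The next restriction is known in other forms (Steinwart, Hush, and Scovel 2006; Meckes 2015, Theorem 5.4).

**Lemma 2:** *For every design of full rank, the matrix $\lambda^d\,Var(\hat\beta)$ is nondecreasing in $\lambda$.*

**Proof:** For sites $x_j$ and a real vector $v$,

$$v'(\lambda^d\Sigma)v=\int\Big|\sum_jv_je^{i\xi\cdot x_j}\Big|^2S(|\xi|/\lambda)\,d\xi+\lambda^d\tau^2|v|^2.$$

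Thus $\lambda^d\Sigma$ is nondecreasing, and so is $\{X'(\lambda^d\Sigma)^{-1}X\}^{-1}=\lambda^dVar(\hat\beta)$. Q.E.D.

Our windows will be level sets $\{g=1\}$. On such a set $pg=p$, which bounds the information from above. For lower bounds we use the fact that observations on the real level set also determine the field at complex solutions of $g=1$. The next lemma expresses this. We write $z\cdot z=\sum z_j^2$ and let $e_1$ be the first coordinate vector.

**Lemma 3:** *Let $d\ge2$ and $g(z)=(a+z_1)G(z\cdot z)$, where $a$ is real and $G$ is entire with real Taylor coefficients. Suppose that*

$$g(-r_0e_1)<1<g(r_0e_1)\quad\text{for some }0<r_0<\rho. \tag{3}$$

*Let $h$ be entire on $\mathbb C^d$ and vanish at all real $x$ with $|x|<\rho$ and $g(x)=1$. Then, for each real unit vector $\omega\perp e_1$, the quotient $h/(1-g)$ evaluated at $z_1e_1+z_2\omega$ is an entire function of $(z_1,z_2)$.*

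**Proof:** Put $q=z_1^2+z_2^2$. Separating even and odd powers of $z_2$ gives

$$h(z_1e_1+z_2\omega)=h_0(z_1,q)+z_2h_1(z_1,q)$$

with $h_0,h_1$ entire. Condition (3) holds for all radii $r$ near $r_0$. For these radii $G(r^2)\ne0$, and the real circle of radius $r$ contains two solutions $(x_1,\pm x_2)$ of $g=1$, with $x_1=1/G(r^2)-a$ and $x_2\ne0$. Therefore

$$h_j\big(1/G(q)-a,\ q\big)=0,\qquad j=0,1,$$

for $q$ in a real interval. By the identity theorem this holds on the connected set $\{q\in\mathbb C:G(q)\ne0\}$. So $h_j(z_1,q)/\{1-(a+z_1)G(q)\}$ is holomorphic wherever $G(q)\neq0$. Where $G(q)=0$ the denominator equals one, so the quotient is holomorphic there as well. Q.E.D.

## 3. GAUSSIAN COVARIANCE MODEL

In this section $K(x)=e^{-|x|^2/2}$ and $d\ge2$. Then $\psi(u)=u^2/2$, and the Cauchy-Schwarz inequality gives

$$|f(z)|\le\|f\|_\lambda\,e^{\lambda^2|\operatorname{Im}z|^2},\qquad f\in H_\lambda,\ z\in\mathbb C^d. \tag{4}$$

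For $0<\eta\le1/2$ and a probability measure $\pi$ on $[1/2,1]$, let

$$g(x)=(1+\eta x_1)\int e^{-b|x|^2}\,d\pi(b),\qquad \Gamma=\{x\in\mathbb R^d:g(x)=1\}.$$

Since $g(x)\le e^{\eta|x|-|x|^2/2}$, the set $\{g\ge1\}$ lies in the ball $|x|\le2\eta$. Since $g(re_1)=1+\eta r+O(r^2)$, condition (3) holds for small $r_0$.

The function $q\mapsto-\log\int e^{-bq}d\pi(b)$ has first derivative at least $1/2$ and second derivative at least $-1/16$. Hence the Hessian of $-\log g$ is at least $(1-|x|^2/4)I$ on $|x|<2$. It follows that $\Gamma$ is a closed, strictly convex, analytic hypersurface, and in particular a domain.

We use two choices of $\pi$. The point mass at $1$ gives

$$\Gamma_1=\{x:\ |x|^2=\log(1+\eta x_1)\}.$$

The measure with density $\eta e^{-1/(1-b)}$ on $(1/2,1)$ and its remaining mass at $1/2$ gives a set that we call $\Gamma_2$.

**Theorem 1:** *Consider (1) with the Gaussian covariance, $d\ge2$, any list of monomials, any $\tau\ge0$, and any infill sequence.*

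*(a) On $\Gamma_1$, $Var(\hat\beta)\to0$ if $\lambda\le1$. If $\lambda>1$, no nonzero linear combination of the coefficients has a consistent estimator.*

*(b) On $\Gamma_2$, $Var(\hat\beta)\to0$ if $\lambda<1$. If $\lambda\ge1$, no nonzero linear combination has a consistent estimator.*

*(c) In the intercept only model with $\lambda=1$, every design in $\Gamma_2$ has $Var(\hat\beta_0)\ge1-C\eta$, where $C$ depends only on $d$.*

The proof uses three classical facts about entire functions of one variable.

* **(F1)** Suppose $F$ is entire, $|F(\zeta)|\le C(1+|\zeta|)^Ne^{(\operatorname{Im}\zeta)^2}$ on $\mathbb C$, and $|F(\zeta)|\le C(1+|\zeta|)^Ne^{-\zeta^2}$ on $\mathbb R$. Then $F(\zeta)e^{\zeta^2}$ is a polynomial (Hardy 1933; Thangavelu 2004, Chapter 1).
* **(F2)** If a quotient of two entire functions of exponential type is entire, it is of exponential type (Levin 1996).
* **(F3)** An entire function of exponential type that is polynomially bounded on $[0,\infty)$ and decays exponentially on $(-\infty,0]$ is zero. Indeed, the indicator of a nonzero function has a nonnegative sum over opposite directions (Boas 1954, Chapter 5).

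**Proof:** By Lemma 1, it suffices for (a) and (b) to decide whether $J_\Gamma(p,\lambda)$ is finite for each polynomial $p\ne0$. We treat the finite cases first and then the two infinite cases.

*Finite information.* If $Q\ne0$ is a polynomial, the Fourier transform of $Q(x)e^{-b|x|^2}$ is a nonzero polynomial times $e^{-|\xi|^2/(4b)}$. By (2),

$$Qe^{-b|x|^2}\in H_\lambda\quad\text{if and only if}\quad b<\lambda^2. \tag{5}$$

The same calculation gives $\|Qe^{-b|x|^2}\|_1\le C_Q(1-b)^{-N_Q}$ for $1/2\le b<1$.

The function $pg$ equals $p$ on $\Gamma$. For $\Gamma_1$, it belongs to $H_\lambda$ when $\lambda>1$, by (5). For $\Gamma_2$, it belongs to $H_1$ by Minkowski's inequality, because $e^{-1/(1-b)}(1-b)^{-N}$ is integrable for every $N$. It therefore belongs to $H_\lambda$ for all $\lambda\ge1$.

For $\Gamma_2$, the same estimate gives $\|g-e^{-|x|^2/2}\|_1\le C\eta$. The function $e^{-|x|^2/2}$ is the reproducing kernel of $H_1$ at the origin, so it has norm one. Thus $J_{\Gamma_2}(1,1)\le(1+C\eta)^2$, and Lemma 1(a) proves (c).

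*Infinite information on $\Gamma_1$.* Because the spaces increase, it is enough to take $\lambda=1$. Suppose $f\in H_1$ equals $p$ on $\Gamma_1$, and put $h=p-f$. Restrict all functions to a complex line

$$z=x_1e_1+\zeta\omega,\qquad \zeta\in\mathbb C, \tag{6}$$

where $x_1$ is real, $1+\eta x_1\ne0$, and $\omega\perp e_1$ is a real unit vector. On this line $g=ce^{-\zeta^2}$ with $c\ne0$. By Lemma 3, $F=h/(e^{\zeta^2}-c)$ is entire. By (4),

$$|h|\le C(1+|\zeta|)^Ne^{(\operatorname{Im}\zeta)^2}.$$

The function $e^w-c$ is bounded away from zero outside the disjoint open unit discs centered at its zeros. So $F$ satisfies a bound of the same form whenever $w=\zeta^2$ lies outside these discs. On each closed disc, both $|\zeta|^2=|w|$ and $(\operatorname{Im}\zeta)^2=(|w|-\operatorname{Re}w)/2$ vary by at most $2$. The maximum principle on the preimage of each disc therefore extends the bound to all of $\mathbb C$. On the real axis we also have $|F|\le C(1+|\zeta|)^Ne^{-\zeta^2}$.

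By (F1), $p-f=R(\zeta)(1-g)$ on the line, with $R$ a polynomial. As $\zeta\to\infty$ through real values, $f$ and $g$ tend to zero. Hence $R=p$ and $f=pg$ on the line. The real points of the lines (6) are dense in $\mathbb R^d$, so $f=pg$ everywhere. This contradicts (5).

*Infinite information on $\Gamma_2$.* Let $\lambda<1$, and suppose $f\in H_\lambda$ equals $p$ on $\Gamma_2$. On a line (6), put $h=p-f$ and $F=h/(1-g)$, which is entire by Lemma 3. Since $g$ is even in $\zeta$, the function

$$\Theta(w)=F(\sqrt w)F(-\sqrt w)=\frac{h(\sqrt w)\,h(-\sqrt w)}{\{1-g(\sqrt w)\}^2}$$

is an entire quotient of entire functions of $w$. By (4) and (F2), it has exponential type.

As $w\to+\infty$ the denominator tends to one, so $\Theta$ is polynomially bounded there. Choose $b\in(\lambda^2,1)$. Since $\pi$ gives positive mass to $(b,1)$, we have $|1-g(\sqrt w)|\ge c\,e^{b|w|}$ for some $c>0$ as $w\to-\infty$. With (4), this shows that $\Theta$ decays exponentially on the negative axis.

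By (F3), $\Theta=0$, and so $p=f$ on the line. A polynomial that tends to zero along a real line vanishes on it. Thus $p$ vanishes on a dense set, a contradiction. Q.E.D.

Parts (b) and (c) describe a discontinuous transition. For every $\lambda<1$, dense sampling recovers the mean exactly. At $\lambda=1$ and for small $\eta$, no amount of sampling does appreciably better than one observation free of measurement error.

Exact knowledge of $\lambda$ is not needed in part (a). By the proof of Lemma 2, the covariance matrices satisfy $\Sigma_\lambda\le\lambda^{-d}\Sigma_1$ for $\lambda\le1$. The estimator computed with the working value $1$ is therefore consistent on $\Gamma_1$ for every true $\lambda\le1$.

**Theorem 2:** *For the Gaussian covariance, $d\ge2$, and any list of monomials, the consistency sets of domains are exactly*

$$\emptyset,\qquad(0,\lambda_0),\qquad(0,\lambda_0],\qquad(0,\infty),$$

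*where $0<\lambda_0<\infty$. Each occurs on a domain of arbitrarily small diameter on which the monomials are linearly independent.*

**Proof:** The spaces $H_\lambda$ increase, so a consistency set that contains $\lambda$ contains every smaller positive value. This leaves only the four stated forms. We verify the examples in Table 1.

Dilating a domain by $1/\lambda_0$ multiplies its consistency set by $\lambda_0$. The two middle rows therefore follow from Theorem 1, and $\eta$ controls the diameter. If $f\in H_\lambda$ equals $p$ on a ball, then $f=p$ everywhere by analyticity, which forces $p=0$. This gives the last row. In these three cases, infinite information for every $p\ne0$ implies linear independence.

For the first row, let $N$ be the largest degree in the model. A polynomial of degree at most $N$ that vanishes on $N+1$ spheres centered at the origin vanishes on every line through the origin, so the monomials are independent. Given $\lambda$, choose a polynomial $Q$ such that $u(x)=Q(|x|^2)e^{-\lambda^2|x|^2/2}$ equals one on these spheres. Then $pu\in H_\lambda$ by (5), so the information is finite. Q.E.D.

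**Table 1.** Domains and their consistency sets under the Gaussian covariance.

| Domain | Consistency set |
|---|---|
| $N+1$ concentric spheres | $\emptyset$ |
| $\lambda_0^{-1}\Gamma_2$ | $(0,\lambda_0)$ |
| $\lambda_0^{-1}\Gamma_1$ | $(0,\lambda_0]$ |
| A closed ball | $(0,\infty)$ |

The condition $d\ge2$ is necessary. When $d=1$, the identity theorem applies to every domain and gives $\mathcal C(D)=(0,\infty)$.

## 4. GENERAL ANALYTIC COVARIANCE MODEL

We return to any covariance satisfying Assumption A. Lemma 2 says that a variance cannot fall faster than $\lambda^{-d}$. Theorem 3 shows that there is no other restriction on its shape, even inside a prescribed small ball.

**Theorem 3:** *Assume A, and let $d\ge2$ and $\tau\ge0$. Fix a coefficient $\beta_\alpha$ of (1), a radius $\rho>0$, and an interval $[\lambda_-,\lambda_+]\subset(0,\infty)$. For a positive continuous function $V$ on this interval, the following are equivalent.*

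*(i) The function $\lambda^dV(\lambda)$ is nondecreasing.*

*(ii) For every $\delta>0$, there are a design in the ball $|x|\le\rho$ and a constant $c>0$ such that*

$$\left|\frac{Var(\hat\beta_\alpha)}{c\,V(\lambda)}-1\right|<\delta\qquad\text{for all }\lambda\in[\lambda_-,\lambda_+]. \tag{7}$$

*(iii) For every $\delta>0$, there are a domain $\Gamma$, contained in a real analytic hypersurface and in the ball $|x|\le\rho$, and a constant $c>0$ such that every infill sequence in $\Gamma$ satisfies (7) for all large $n$.*

We will construct one small window that carries about as much information as a large ball would under increasing domain asymptotics, with a radius that decreases with $\lambda$ in a prescribed way. The function $g$ contains a faint, rapidly oscillating wave on each of several large annuli. When $\lambda$ is above a threshold, the wave has small norm and its annulus contributes almost nothing. When $\lambda$ is below the threshold, the complex points at which the wave equals one reveal averages of the field over the annulus.

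*4.1 Construction*

Fix $0<\lambda_1<\dots<\lambda_m$ and $R_1>\dots>R_m>R_{m+1}=0$. Choose thresholds $\mu_j\in(\lambda_j,\lambda_{j+1})$ for $j<m$, and $\mu_m>\lambda_m$.

There are two large parameters, $T$ and $L$, and $L$ is always taken large after $T$ has been fixed. Let $t$ maximize $Tu-\psi(u)$ over $u\ge0$, and set

$$E=Tt-\psi(t)\ge0,\qquad \varepsilon=T^{-1}e^{-\psi(t)/2},\qquad k_j=\mu_jt.$$

Since $t\ge u-\psi(u)/T$ for every $u$, we have $t\to\infty$ as $T\to\infty$.

Choose an even real function $\phi$ on $\mathbb R$ with $\hat\phi\in C_c^\infty(-1,1)$, $\int\phi=1$ and $\phi(0)>0$. It is entire of exponential type less than one. It decreases rapidly in every horizontal strip and has integral one along every horizontal line. Define the even entire functions

$$\chi_j(r)=\int_{LR_{j+1}<|u|<LR_j}\phi(r-u)\,du,\qquad j=1,\dots,m.$$

They are bounded on each horizontal strip, uniformly in $L$.

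Decrease $\rho$, if necessary, so that $x_1\phi(|x|)$ has positive derivative in $x_1$ on $|x|\le\rho$. Put $r_0=\rho/2$, and let $g=g_0+g_1+\dots+g_m$, where

$$g_0(x)=\frac{2x_1\phi(|x|)}{r_0\phi(r_0)},\qquad g_j(x)=\varepsilon\,\frac{x_1}{L}\,\chi_j(|x|)\cos(k_j|x|).$$

An even entire function of $r$ is an entire function of $r^2$. So $g$ has the form in Lemma 3, with $a=0$. As $L\to\infty$, $g\to g_0$ locally uniformly on $\mathbb C^d$. For large $L$, condition (3) therefore holds, and $\partial g/\partial x_1>0$ on the closed ball.

Let $\Gamma$ be the closure of $\{x:|x|<\rho,\ g(x)=1\}$. It is a domain contained in a real analytic hypersurface.

**Lemma 4:** *For every real polynomial $P$ and every $i\le m$,*

$$\lim_{T\to\infty}\ \limsup_{L\to\infty}\ \Big|L^{-d}J_\Gamma\big(P(\cdot/L),\lambda_i\big)-\gamma\lambda_i^d\int_{|s|<R_i}P(s)^2\,ds\Big|=0.$$

The next two subsections prove Lemma 4. In both, $\lambda=\lambda_i$ and $p(x)=P(x/L)$. Constants denoted by $C$ do not depend on $T$ or $L$.

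*4.2 Upper bound*

Let $\chi(x)=\sum_{j\ge i}\chi_j(|x|)$. The function

$$p\chi+p(1-\chi)g=p\chi+\sum_{j=0}^mp(1-\chi)g_j \tag{8}$$

equals $p$ on $\Gamma$. We estimate its terms separately.

By the Paley-Wiener theorem, an entire function that is square integrable on $\mathbb R^d$ and is $O(e^{B|z|})$ on $\mathbb C^d$ has Fourier transform supported in $|\xi|\le B$ (Stein and Weiss 1971, Chapter III). For such a function, (2) gives

$$\|f\|_\lambda^2\le\gamma\lambda^de^{\psi(B/\lambda)}\|f\|_{L^2}^2. \tag{9}$$

Because $|\sqrt{z\cdot z}|\le|z|$ and $\phi$ has type less than one, we may take $B=1$ for $p\chi$, $B=2$ for the term $j=0$, and $B=k_j+2$ for the terms $j\ge1$.

In the variable $s=x/L$, the function $\chi_j(L|s|)$ converges almost everywhere to the indicator of $R_{j+1}<|s|<R_j$. For every $N$ it is bounded by $C_N(1+|s|)^{-N}$, uniformly in $L\ge1$. Dominated convergence therefore applies in the following estimates.

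*Main term.* The function $u_L(s)=(p\chi)(Ls)$ converges in $L^2$ to $P(s)\mathbf 1_{|s|<R_i}$. By (2),

$$L^{-d}\|p\chi\|_\lambda^2=\gamma\lambda^d\int_{|\xi|\le L}|\hat u_L(\xi)|^2e^{\psi(|\xi|/(L\lambda))}\,d\xi\ \longrightarrow\ \gamma\lambda^d\int_{|s|<R_i}P^2.$$

Here the weight is bounded by $e^{\psi(1/\lambda)}$ on the region of integration and tends to one pointwise.

*Terms with $j=0$ or $j\ge i$.* The term $j=0$ has bounded $L^2$ norm. For $j\ge i$, the rescaled product $(1-\chi)\chi_j$ tends to zero almost everywhere, so the squared $L^2$ norm of that term is $o(L^d)$. With $T$ fixed, (9) shows that all these terms have $H_\lambda$ norm $o(L^{d/2})$.

*Terms with $1\le j<i$.* Here $\mu_j<\lambda$, so $k_j+2\le\lambda t$ for large $T$. By (9),

$$\|p(1-\chi)g_j\|_\lambda^2\le Ce^{\psi(t)}\varepsilon^2L^d=CT^{-2}L^d.$$

The triangle inequality in (8) now gives, for large $T$,

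$$\limsup_{L\to\infty}\{L^{-d}J_\Gamma(p,\lambda)\}^{1/2}\le\Big(\gamma\lambda^d\int_{|s|<R_i}P^2\Big)^{1/2}+\frac CT. \tag{10}$$

*4.3 Lower bound*

Let $f$ attain $J_\Gamma(p,\lambda)$, and put $h=p-f$. By (10) and (2), both $\|f\|_\lambda^2$ and $\|f\|_{L^2}^2$ are at most $CL^d$. We show that $h$ is nearly orthogonal to $p$ on each annulus with $j\ge i$.

*Growth off the real space.* Take $T>2\lambda$ and set

$$y=\frac{T}{2\lambda}-1,\qquad f^*(x)=\sup_{v\in\mathbb R^d,\,|v|\le y}|f(x+iv)|.$$

By the choice of $t$, we have $2(y+1)|\xi|\le E+\psi(|\xi|/\lambda)$. Plancherel's theorem then gives

$$\int|f(u+iv)|^2\,du\le Ce^E\|f\|_\lambda^2\qquad\text{for }|v|\le y+1.$$

The submean inequality on unit balls of $\mathbb C^d$ gives

$$f^*(x)^2\le C\int_{|u-x|\le1}\int_{|v|\le y+1}|f(u+iv)|^2\,dv\,du.$$

Let $\sigma$ be Lebesgue measure on $\mathbb R^d$ or surface measure on a sphere. In either case, the mass of every unit ball is bounded by a constant depending only on $d$. Fubini's theorem yields

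$$\int (f^*)^2\,d\sigma\le CT^de^EL^d. \tag{11}$$

*Choice of contours.* Fix a small $\kappa>0$, on which constants may now depend. Fix also $j\ge i$ and a sign $\varsigma\in\{-1,1\}$, and write $k=k_j$ and $\mu=\mu_j>\lambda$. Choose $r_-$ and $r_+$ within $2\pi/k$ of $L(R_{j+1}+\kappa)$ and $L(R_j-\kappa)$, respectively, such that $\cos(kr_-)=\cos(kr_+)=-\varsigma$. Define

$$\Omega=\{u\theta:\ r_-\le u\le r_+,\ \theta\in\mathbb R^d,\ |\theta|=1,\ \varsigma\theta_1\ge\kappa\}.$$

Every direction $\theta$ lies in a real plane containing $e_1$. By Lemma 3, the function

$$r\longmapsto \frac{r^{d-1}\,p(r\theta)\,h(r\theta)}{1-g(r\theta)} \tag{12}$$

is entire. For each direction occurring in $\Omega$, we integrate it around the rectangle $r=u+iv$, with $r_-\le u\le r_+$ and $0\le v\le y$.

As $L\to\infty$, uniformly on this rectangle, $\chi_j(r)\to1$, the other $\chi_l(r)\to0$, $r\phi(r)\to0$, and $v/L\to0$. Hence

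$$1-g(r\theta)=1-\varepsilon\,\theta_1\frac uL\cos(kr)+o(1),\qquad \frac{\kappa^2}2\le|\theta_1|\frac uL\le R_1, \tag{13}$$

uniformly in $r$ and $\theta$. For large $L$ we also have

$$|p(r\theta)|\le C,\qquad |r|^{d-1}\le2u^{d-1},\qquad |h(r\theta)|\le C+f^*(u\theta).$$

We estimate the integral of (12) along each side, after integration over $\theta$.

*Vertical sides.* Here $\cos(kr)=-\varsigma\cosh(kv)$, so (13) gives $|1-g|\ge1/2$. Their contribution is at most $Cy$ times the surface integral of $1+f^*$ over the spheres of radii $r_-$ and $r_+$. By (11) and the Cauchy-Schwarz inequality, this is $O(L^{d-1/2})$ for fixed $T$.

*Top side.* Here $|\cos(kr)|\ge\sinh(ky)$. The definitions give

$$\varepsilon e^{ky}=T^{d/2}e^{E/2}N_T,\qquad N_T=T^{-1-d/2}\exp\Big\{t\Big[\frac T2\Big(\frac\mu\lambda-1\Big)-\mu\Big]\Big\}.$$

Since $\mu>\lambda$ and $t\to\infty$, we have $N_T\to\infty$. For large $T$, (13) therefore gives $|1-g|\ge C^{-1}T^{d/2}e^{E/2}N_T$. By (11) and the Cauchy-Schwarz inequality, the contribution is at most

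$$\frac{C}{T^{d/2}e^{E/2}N_T}\int_\Omega(1+f^*)\,dx\le \frac{CL^d}{N_T}.$$

*Bottom side.* In polar coordinates the contribution is $\int_\Omega ph/(1-g)\,dx$. By (13), $|g|\le C/T$ on $\Omega$ for large $L$. Also $\int_\Omega|h|\le CL^d$. So this contribution differs from $\int_\Omega ph$ by at most $CL^d/T$.

*Combining the sides.* By Cauchy's theorem the four contributions sum to zero. Let $\Omega_*$ be the union of the disjoint sets $\Omega$ over $j\ge i$ and both signs. The estimates above give

$$\lim_{T\to\infty}\limsup_{L\to\infty}L^{-d}\Big|\int_{\Omega_*}ph\,dx\Big|=0. \tag{14}$$

By (2) and the inequality $f^2=(p-h)^2\ge p^2-2ph$,

$$J_\Gamma(p,\lambda)\ge\gamma\lambda^d\int_{\Omega_*}f^2\ge\gamma\lambda^d\Big(\int_{\Omega_*}p^2-2\int_{\Omega_*}ph\Big).$$

As $L\to\infty$, the quantity $L^{-d}\int_{\Omega_*}p^2$ has a limit that does not depend on $T$. This limit increases to $\int_{|s|<R_i}P^2$ as $\kappa\downarrow0$. With (14), this gives the lower bound matching (10) and proves Lemma 4. Q.E.D.

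*4.4 Variance curves*

**Proof of Theorem 3:** Statement (iii) implies (ii). Statement (ii) implies (i) by Lemma 2, on letting $\delta\to0$. It remains to derive (iii) from (i).

Put $W(\lambda)=\lambda^dV(\lambda)$. Multiplying $V$ by a sufficiently small positive power of $\lambda$, we may assume that $W$ is strictly increasing. Given $\delta'>0$, choose $\lambda_-=\lambda_1<\dots<\lambda_m=\lambda_+$ with $W(\lambda_{i+1})\le(1+\delta')W(\lambda_i)$. Apply the construction with

$$R_i=W(\lambda_i)^{-1/(d+2|\alpha|)}.$$

By (10) and Lemma 1(a), the information matrices at $\lambda_i$ converge along every infill sequence in $\Gamma$ to a matrix $M(\lambda_i)$. Let $B$ be the Gram matrix of the model's monomials on the unit ball, which is positive definite. By Lemma 4 and polarization, we can choose $T$ and then $L$ so that

$$L^{-d-|\alpha'|-|\alpha''|}M_{\alpha'\alpha''}(\lambda_i)\quad\text{is arbitrarily close to}\quad\gamma\lambda_i^dR_i^{\,d+|\alpha'|+|\alpha''|}B_{\alpha'\alpha''}$$

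for all $i,\alpha',\alpha''$. The matrices on the right are positive definite, and inversion is continuous at them. With

$$c=\frac{(B^{-1})_{\alpha\alpha}}{\gamma L^{d+2|\alpha|}},$$

it follows that, for all large $n$ and at every $\lambda_i$,

$$(1+\delta')^{-1}\le\frac{\lambda_i^d\,Var(\hat\beta_\alpha)}{c\,W(\lambda_i)}\le1+\delta'.$$

Both $W$ and $\lambda^dVar(\hat\beta_\alpha)$ are nondecreasing. Between the grid points the ratio therefore lies between $(1+\delta')^{-2}$ and $(1+\delta')^2$. Taking $\delta'$ small proves (7). Q.E.D.

Every positive continuous increasing function $V$ satisfies (i). A planar design can therefore lose precision at any prescribed rate as the correlation weakens. The function $V(\lambda)=2+\sin(\log\lambda)$ also satisfies (i), so the variance of an intercept or a slope can have arbitrarily many local maxima.

## 5. MATÉRN COVARIANCE MODEL

The Matérn correlation with smoothness $\nu>0$ has spectral density proportional to $(2\nu+|\xi|^2)^{-\nu-d/2}$. It does not satisfy Assumption A, and for fixed $\nu$ both main conclusions fail.

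First, its reproducing kernel Hilbert space contains every smooth function of compact support, so every consistency set is empty. Second, the spectral density of $Z(\lambda\,\cdot)$ divided by $\lambda^{2\nu}$ is nonincreasing in $\lambda$, as used by Kaufman and Shaby (2013). The argument of Lemma 2 then gives a further restriction, namely that $\lambda^{-2\nu}Var(\hat\beta)$ is nonincreasing.

Nevertheless, the finite sample behavior carries over when $\nu$ is large, and a loss of precision under weaker correlation occurs for every $\nu>2$. Part (c) below uses the idea, familiar from flat limits of kernel interpolation (Driscoll and Fornberg 2002), that a small cluster of sites supplies derivatives of the field.

**Theorem 4:** *Consider (1) with the Matérn correlation.*

*(a) Let $d\ge2$, let $V$ satisfy Theorem 3(i), and let $\delta>0$. There are a design in the ball $|x|\le\rho$ and a constant $c>0$ for which (7) holds for all sufficiently large $\nu$.*

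*(b) Let $d\ge2$, $0<\lambda_1<\lambda_2$ and $\delta>0$. In the intercept only model, there is a design with $Var(\hat\beta_0)<\delta$ at $\lambda_1$ and $Var(\hat\beta_0)>1-\delta$ at $\lambda_2$, for all sufficiently large $\nu$.*

*(c) Let $d=2$, $\tau=0$, $\nu>2$ and $\delta>0$. In the intercept only model, there is a design of six sites with $Var(\hat\beta_0)>1-\delta$ at $\lambda=1$ and*

$$\limsup_{\lambda\to0}Var(\hat\beta_0)\le\frac{\nu}{2\nu-2}<1.$$

**Proof:** For the Gaussian covariance, Theorem 3 supplies the design in (a). Theorem 1 supplies the design in (b), as a sufficiently dense subset of $\lambda_2^{-1}\Gamma_2$ with $\eta$ small. As $\nu\to\infty$, the normalized Matérn spectral density converges in $L^1$ to the standard normal density, so the correlation converges uniformly to $e^{-|x|^2/2}$. For a fixed design, the variances then converge uniformly on compact sets of $\lambda>0$. This proves (a) and (b).

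For (c), begin with a regular hexagon centered at the origin. Its covariance matrix is circulant, so $\hat\beta_0$ is the sample mean. If the hexagon is small enough, the variance at $\lambda=1$ exceeds $1-\delta$. Move one vertex slightly off the circumscribed circle, keeping this strict inequality, and call the sites $x^{(1)},\dots,x^{(6)}$.

A polynomial of degree at most two that vanishes at five points of a circle is a multiple of the equation of that circle. Hence no nonzero such polynomial vanishes at all six sites. There are therefore weights $c_j$ with $\sum_jc_jQ(x^{(j)})=\Delta Q(0)$ for every $Q$ of degree at most two. In particular $\sum_jc_j=0$, so

$$Y(x^{(1)})+a\lambda^{-2}\sum_jc_jY(x^{(j)})$$

is unbiased for $\beta_0$ for every real $a$. If $\xi$ has the spectral distribution, the variance of this estimator is

$$\mathbb E\,\Big|e^{i\lambda\xi\cdot x^{(1)}}+a\lambda^{-2}\sum_jc_je^{i\lambda\xi\cdot x^{(j)}}\Big|^2.$$

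By Taylor's theorem, the expression inside the modulus is bounded by $C(1+|\xi|^2)$ and tends to $1-a|\xi|^2$ as $\lambda\to0$.

The variable $U=|\xi|^2/(2\nu)$ has density $\nu(1+u)^{-\nu-1}$ on $(0,\infty)$. Thus $\mathbb EU=1/(\nu-1)$ and $\mathbb EU^2=2/\{(\nu-1)(\nu-2)\}$. By dominated convergence, the best choice of $a$ gives the limiting variance

$$1-\frac{(\mathbb EU)^2}{\mathbb EU^2}=\frac{\nu}{2\nu-2}.$$

The variance of $\hat\beta_0$ is no larger than that of any linear unbiased estimator. Q.E.D.

## 6. CONCLUSION

For Ornstein-Uhlenbeck errors on an interval, $\lambda$ affects the size of the limiting variance but not the fact of inconsistency. For the Gaussian covariance in two or more dimensions, $\lambda$ can decide consistency. When it does, consistency always lies on the side of stronger correlation. The threshold can have any value, and it can be included in or excluded from the consistency set.

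For all covariances satisfying Assumption A, we also determined the possible shapes of variance curves in each dimension $d\ge2$. The only restriction is that variance cannot fall faster than $\lambda^{-d}$. This holds for intercepts, slopes and higher order coefficients, in arbitrarily small windows, and with or without measurement error. For a practitioner, it means that assuming a longer correlation range is not automatically conservative when planning a sample. By Lemma 2, the variance at a true value $\lambda$ is at most $(\lambda'/\lambda)^d$ times the variance calculated at any $\lambda'>\lambda$. By Theorem 3, no constant factor gives a bound in the opposite direction for all designs.

The windows in Sections 3 and 4 are specially chosen, and we give no bound on the sample size needed to approach their limits. The constant $c$ in Theorem 3 is not prescribed and can be very small. The results do not cover the exponential covariance or other Matérn covariances with $\nu\le2$. Future research could determine the rate at which the variance vanishes on $\Gamma_1$ at and below the threshold, and the exact set of variance curves for fixed Matérn smoothness in a fixed dimension.

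## REFERENCES

Boas, R. P. 1954. *Entire Functions*. Academic Press.

Cressie, N. 1993. *Statistics for Spatial Data*, revised edition. Wiley.

Dette, H., and A. Zhigljavsky. 2021. Reproducing kernel Hilbert spaces, polynomials, and the classical moment problem. *SIAM/ASA Journal on Uncertainty Quantification* 9: 1589–1614.

Driscoll, T. A., and B. Fornberg. 2002. Interpolation in the limit of increasingly flat radial basis functions. *Computers and Mathematics with Applications* 43: 413–422.

Gomi, K., and H. Tsuji. 2026. On the monotonicity of magnitude functions of negative type finite semimetric spaces. arXiv:2608.15720.

Hardy, G. H. 1933. A theorem concerning Fourier transforms. *Journal of the London Mathematical Society* 8: 227–231.

Kaufman, C. G., and B. A. Shaby. 2013. The role of the range parameter for estimation and prediction in geostatistics. *Biometrika* 100: 473–484.

Lahiri, S. N. 1996. On inconsistency of estimators based on spatial data under infill asymptotics. *Sankhyā A* 58: 403–417.

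Leinster, T. 2013. The magnitude of metric spaces. *Documenta Mathematica* 18: 857–905.

Levin, B. Ya. 1996. *Lectures on Entire Functions*. American Mathematical Society.

Meckes, M. W. 2015. Magnitude, diversity, capacities, and dimensions of metric spaces. *Potential Analysis* 42: 549–572.

Minh, H. Q. 2010. Some properties of Gaussian reproducing kernel Hilbert spaces and their implications for function approximation and learning theory. *Constructive Approximation* 32: 307–338.

Morris, M. D., and S. F. Ebey. 1984. An interesting property of the sample mean under a first-order autoregressive model. *The American Statistician* 38: 127–129.

Natoli, C. W., E. D. White, B. A. Nunnally, A. J. Gutman, and R. R. Hill. 2024. Linear model estimators and consistency under an infill asymptotic domain. arXiv:2403.05503.

Parzen, E. 1961. An approach to time series analysis. *Annals of Mathematical Statistics* 32: 951–989.

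Pendyala, V. S. 2026. Thirteen results in magnitude theory. arXiv:2610.13958.

Stein, E. M., and G. Weiss. 1971. *Introduction to Fourier Analysis on Euclidean Spaces*. Princeton University Press.

Stein, M. L. 1999. *Interpolation of Spatial Data: Some Theory for Kriging*. Springer.

Steinwart, I., D. Hush, and C. Scovel. 2006. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Transactions on Information Theory* 52: 4635–4643.

Thangavelu, S. 2004. *An Introduction to the Uncertainty Principle: Hardy's Theorem on Lie Groups*. Birkhäuser.

Vallejos, R., and F. Osorio. 2014. Effective sample size of spatial process models. *Spatial Statistics* 9: 66–92.
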